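# Sharp Subset Sizes for Identifying Bayesian Supertrees

Claude

*Autonomous unpublished manuscript*

## Abstract

If a distribution on phylogenetic tree topologies is observed only through its restrictions to $J$ subsets of the $n$ taxa, how large must those subsets be? We answer this question for the two families of subsplit Bayesian networks used in variational supertree inference. For every $J\ge n^{\ln\ln n}$, the smallest subset size that determines a generic distribution is
$$(1+o(1))\,\frac{n}{\min\{\log_b n,\ \log_2\ln J\}},$$
where $b=3$ for clade-conditional distributions and $b=4$ for subsplit-conditional distributions. Thus a vanishing fraction of the taxa per subset is enough, even when every topology has positive probability. This conclusion fails if each restriction is first summarized by a network of the same kind.

## Introduction

A rooted phylogenetic tree is determined by its restrictions to three taxa at a time. A probability distribution on trees is not. Any divide-and-conquer approach to Bayesian phylogenetics must therefore decide how many taxon subsets to use and how large to make them.

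Karcher, Zhang and Matsen (2021) merge distributions on overlapping subsets by fitting a subsplit Bayesian network (SBN) whose restrictions match them. They use clade-conditional distributions (CCDs; Höhna and Drummond, 2012; Larget, 2013) and subsplit-conditional distributions (SCDs; Zhang and Matsen, 2018). They construct supports and gradients, and test the method on pairs of subsets that each omit one taxon. They do not ask when the restrictions determine the network.

The closest work on that question concerns short lists of trees. Building on Humphries (2008), Sullivant (2012) showed that a multiset of $r$ rooted trees is determined by its restrictions to $3(\lfloor\log_2 r\rfloor+1)$ taxa, and that this is optimal. Basire and Hendriksen (2026) study pairs of trees in detail. These results say nothing about an SBN with full support, which has exponentially many parameters and gives weight to all $(2n-3)!!$ topologies. We know of no earlier result showing that proper subsets determine such a network.

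In this paper we find the required size, with its leading constant, for both families. There are two obstructions. The network has about $b^n$ parameters, and the restrictions must have as many coordinates. In addition, a single clade of size $w$ has about $2^w$ parameters, and a small collection of subsets must meet some clade too thinly to reveal them. Our main result is that, to first order, there is no other obstruction. Above the threshold, suitable subsets express every tree probability as a rational function of the restricted probabilities.

## Methods

### Overview

Let $X$ be a set of $n$ taxa. For $S\subseteq X$, let $\mathcal T(S)$ be the set of rooted bifurcating topologies on $S$, with one topology when $|S|\le1$. Then $|\mathcal T(S)|\le |S|^{|S|}$. We write $\tau|_S$ for the restriction of a topology, and $q|_S$ for the induced restriction of a distribution or signed measure.

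A *design* is a nonempty collection $\{X_i\}$ of subsets of $X$. It *identifies* a family $\{q_\theta\}$ if, for Lebesgue-almost every $\theta$, no other distribution in the family has the restrictions $p_i=q_\theta|_{X_i}$. Equivalently, $q_\theta$ is the only minimizer in the family of the supertree loss
$$\sum_i D_{\rm KL}(p_i\,\|\,q|_{X_i})$$
of Karcher et al. Let $k(n,J)$ be the least $k$ such that some design of at most $J$ sets, each of size at most $k$, identifies the family.

Put $b=3$ for CCDs and $b=4$ for SCDs, and define
$$\lambda=\min\{\ln\ln J,\ (\log_b2)\ln n\}.$$
Our goal is to show that $k(n,J)\sim n\ln 2/\lambda$. Throughout, $n$ is large and $J\ge n^{\ln\ln n}$. All asymptotic statements are uniform in $J$.

We begin with the lower bound. For the upper bound we reduce identifiability to the rank of a Jacobian, and that rank to distinguishing the members of an explicit set of topologies. A random construction then distinguishes them.

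We use Hoeffding's (1963) inequality in the following form. A binomial or hypergeometric count from $j$ draws exceeds its mean by $\delta j$ or more with probability at most $\exp(-2\delta^2j)$. The same bound holds for the lower tail.

### Review of subsplit Bayesian networks

A *subsplit* of a clade $W\subseteq X$ is a partition $\{Y,Z\}$ of $W$ into two nonempty child clades. Each internal node of a topology has a subsplit and a *context*. Under CCDs the context is the node's clade. Under SCDs it is the node's clade together with the sibling clade, and the root has a context of its own.

An SBN assigns to each context $\omega$ a distribution $\theta(\cdot\mid\omega)$ on the subsplits of its clade, and
$$q_\theta(\tau)=\prod_{(\omega,s)\in\tau}\theta(s\mid\omega).$$
We allow every subsplit in every context. The parameter space is then a product of simplices. A pair $(\omega,s)$ divides $X$ into $b$ parts, two of which are interchangeable, and there are at most $(b-1)^n$ contexts. Hence the dimension is
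$$N=(\tfrac12-o(1))\,b^n.$$

Distinct positive parameters give distinct distributions, because $\theta(s\mid\omega)$ is a conditional probability under $q_\theta$. The product formula also gives a *Markov property*: given that $\omega$ occurs, the subtree on its clade is independent of the rest of the topology. The probability of that remaining part does not involve $\theta(\cdot\mid\omega)$.

### Lower bound

We will use a standard *dimension argument*. If a polynomial function of $\theta$ has fewer than $N$ coordinates, then by the constant rank theorem almost every $\theta$ lies on a curve along which the function is constant.

**Theorem 1.** $k(n,J)\ge(1-o(1))\,n\ln2/\lambda$.

*Proof.* The restrictions to all $k$-subsets have at most $\binom nk k^k\le(en)^k$ coordinates, and they determine all smaller restrictions. By the dimension argument,
$$k(n,J)\ge\frac{\ln N}{\ln(en)}=(1-o(1))\frac{n\ln b}{\ln n}.$$
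This settles the case $\lambda=(\log_b2)\ln n$.

Now suppose $\lambda=\ln\ln J$. Fix $0<\varepsilon<1/4$, and suppose that each $|X_i|\le\alpha n$, where $\alpha=(1-3\varepsilon)\ln2/\lambda$. Put $w=\lceil(\ln J)^{1+\varepsilon}\rceil$, which is less than $n$. A uniformly random $w$-subset meets a given $X_i$ in more than $(1+\varepsilon)\alpha w$ taxa with probability at most $\exp(-2\varepsilon^2\alpha^2w)<1/J$. So some $w$-subset $W$ has no such intersection, and
$$\ln\sum_i|\mathcal T(X_i\cap W)|\le\ln J+(1+\varepsilon)\alpha w\ln w=\big((1+\varepsilon)^2(1-3\varepsilon)+o(1)\big)w\ln2.$$
Since $(1+\varepsilon)^2(1-3\varepsilon)<1$, the sum is less than $2^{w-1}-1$, the number of subsplits of $W$.

Take any positive $\theta$ and a context $\omega$ with clade $W$. Let $\nu_s$ be the distribution of the subtree on $W$ given $(\omega,s)$. By the count above, there is a nonzero vector $(\delta_s)$ such that $\sum_s\delta_s\nu_s$ restricts to zero on every $X_i\cap W$. Taking total mass gives $\sum_s\delta_s=0$.

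Add a small multiple of $\delta$ to $\theta(\cdot\mid\omega)$. When $\omega$ occurs, $\tau|_{X_i}$ depends on the subtree on $W$ only through its restriction to $X_i\cap W$. By the Markov property, no $q_\theta|_{X_i}$ changes. Thus the design does not identify the family. ∎

### From local to global identifiability

A design has *full rank* if the Jacobian of $\theta\mapsto(q_\theta|_{X_i})_i$ has rank $N$ somewhere. This alone may leave finitely many competing solutions. We show that three more taxa remove them. The field argument is adapted from the identifiability theory of differential equations, where further derivatives of the outputs play a similar role (see Hong et al., 2020).

**Lemma 2.** *Suppose $\mathcal D$ has full rank. Suppose also that for every $X_i\in\mathcal D$ and every set $T$ of three taxa, some member of $\mathcal D'$ contains $X_i\cup T$. Then each $q_\theta(\tau)$ is a rational function of the restrictions to $\mathcal D'$, and $\mathcal D'$ identifies the family.*

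*Proof.* Let $K$ be the field of real rational functions of the $N$ free parameters. Let $K_0\subseteq K_1\subseteq K$ be generated over $\mathbb R$ by the restricted probabilities for $\mathcal D$ and $\mathcal D'$ respectively. By the Jacobian criterion, $K$ is algebraic over $K_0$. For a function $f$ on topologies, write $\langle f\rangle=\sum_\tau f(\tau)q_\theta(\tau)\in K$.

Fix a rooted triple $xy|z$, and let $\chi(\tau)$ indicate that $\tau$ displays it. Then $\chi(\tau)=\sum_{s\in\tau}\chi_s$, where $\chi_s$ indicates that $s$ has $x,y$ in one child clade and $z$ in the other. Define polynomials recursively by
$$\mu(\omega,s)=\chi_s+\mu(\omega_1)+\mu(\omega_2),\qquad \mu(\omega)=\sum_s\theta(s\mid\omega)\mu(\omega,s).$$
Here $\omega_1,\omega_2$ are the contexts of the children, and $\mu=0$ at tips. Set
$$\partial\,\theta(s\mid\omega)=\theta(s\mid\omega)\,[\mu(\omega,s)-\mu(\omega)].$$
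These expressions sum to zero over $s$, so they define an $\mathbb R$-derivation $\partial$ of $K$. Over the nodes of $\tau$, the brackets telescope to $\chi(\tau)-\langle\chi\rangle$. Therefore
$$\partial\langle f\rangle=\langle\chi f\rangle-\langle\chi\rangle\langle f\rangle. \tag{1}$$
If $f$ depends only on $\tau|_{X_i}$, the right side lies in $K_1$. Hence $\partial K_0\subseteq K_1$.

Let $h\in K_1$ have minimal polynomial $\Phi(y)=\sum_j a_jy^j$ over $K_0$. Then $\Phi'(h)\ne0$, and differentiating $\Phi(h)=0$ gives
$$\partial h=-\frac{\sum_j(\partial a_j)h^j}{\Phi'(h)}\in K_1.$$
By (1), $\langle f\rangle\in K_1$ now implies $\langle\chi f\rangle\in K_1$, for every rooted triple. The indicator of a topology is the product of the indicators of its triples. Starting from $f=1$, we obtain $q_\theta(\tau)\in K_1$ for all $\tau$.

Clearing denominators gives identities $G\,q_\theta(\tau)=F_\tau$, valid for all parameters. Here $G$ and $F_\tau$ are polynomials in the restrictions to $\mathcal D'$, and $G$ does not vanish identically in $\theta$. Wherever $G\neq0$, every parameter with the same restrictions has the same tree probabilities. ∎

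### From gradients to topologies

We bound the rank by letting the network become nearly deterministic, in the spirit of Draisma's (2008) tropical method.

A *cost scheme* assigns a *default* subsplit $\sigma(\omega)$ to each context, and a cost $c(s\mid\omega)\ge0$ to each pair. The cost is zero exactly when $s=\sigma(\omega)$ or $\omega$ is the root context. The cost of a topology is the sum over its internal nodes. A topology is *cheapest* if, for some pair $(\omega,s)$, it has least cost among the topologies containing that pair. Such a topology uses defaults at all nodes other than $\omega$ and its ancestors.

A design *isolates* a set $\mathcal F$ of topologies if every nonempty $\mathcal G\subseteq\mathcal F$ has a member whose restriction to some $X_i$ is shared by no other member of $\mathcal G$.

**Lemma 3.** *A design that isolates the cheapest topologies of some cost scheme has full rank.*

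*Proof.* Let $\mathcal F$ be the set of cheapest topologies. Restriction to the design is injective on signed measures supported on $\mathcal F$, as we see by taking $\mathcal G$ to be the support of a measure in the kernel.

Use the $\theta(s\mid\omega)$ with $s\ne\sigma(\omega)$ as free coordinates. At a positive parameter, the corresponding partial derivative of $q=q_\theta$ is a positive multiple of
$$\Delta_{\omega,s}=q(\,\cdot\mid(\omega,s)\in\tau)-q(\,\cdot\mid(\omega,\sigma(\omega))\in\tau).$$
Take $\theta(s\mid\omega)\propto u^{c(s\mid\omega)}$ and let $u\to0$. Each conditional distribution converges to the uniform distribution on the least-cost topologies satisfying its condition. So $\Delta_{\omega,s}$ has a limit $\Delta^0_{\omega,s}$ supported on $\mathcal F$.

For $s'\neq\sigma(\omega')$, consider the mass that $\Delta^0_{\omega,s}$ gives to the event $(\omega',s')\in\tau$. Contributions from nodes outside the subtree at $\omega$ cancel by the Markov property. Nodes strictly below $\omega$ use defaults and contribute nothing. The mass is therefore $1$ if $(\omega',s')=(\omega,s)$ and $0$ otherwise.

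It follows that the $N$ limits are linearly independent, and so are their restrictions to the design. Independence persists for small $u>0$. ∎

### Plans

A *peeling rule* selects a taxon $\pi(W)\in W$ from each nonempty $W\subseteq X$. Repeatedly removing the selected taxon lists $W$ in its *peeling order*. For $|W|\ge2$, the *peeling subsplit* separates $\pi(W)$ from the rest of $W$. Using peeling subsplits throughout gives the *caterpillar* of $W$. Our cheapest topologies will be assembled from a few pieces of caterpillars.

A *plan* consists of a rooted bifurcating skeleton with at most eight edges, and a partition of $X$ into sets $A_v$ indexed by the edges $v$. Only internal edges may receive the empty set. Let $W_v$ be the union of the sets on $v$ and the edges below it. We write plans in Newick style, with empty sets on unlabelled edges. For example, $(U,(Y,Z)A)$ has tip sets $U,Y,Z$, and has $A$ on its internal edge.

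A rule *realizes* a plan if each $A_v$ is an initial segment of the peeling order of $W_v$. A realized plan defines a topology. We replace each tip set by its caterpillar, and attach the taxa of each internal edge along that edge, from top to bottom in peeling order.

We will need to count the completions of a partly known plan. A *template* specifies:

- a skeleton and one of the plan types listed below;
- disjoint sets $B_v$, and integers $\ell_v\ge 0$ whose sum $\ell$ is the size of $E=X\setminus\bigcup_v B_v$;
- a set $P_v$ for each edge with $B_v\ne\emptyset$.

A plan of that skeleton and type *fits* the template if $A_v=B_v\sqcup E_v$ with $|E_v|=\ell_v$, and $W_v\setminus E_v=P_v$ whenever $B_v\neq\emptyset$. The sets $E_v$ then partition $E$, and the sizes $w_v=|W_v|$ depend only on the template. The *weight* of the template is
$$\#\{\text{plans that fit}\}\Big/\prod_v\binom{w_v}{\ell_v}.$$

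For each family we give a list of plan types, independent of the peeling rule, and call plans of these types *admissible*. The list must meet two requirements.

**Requirement 1.** For every peeling rule, there is a cost scheme whose cheapest topologies all come from realized admissible plans.

**Requirement 2.** Every template has weight at most $b^\ell$. If $\ell\le n/300$, its weight is at most $2^{\ell+1}$.

Call an edge *heavy* if $w_v\ge\ell$. For a heavy edge there are at most $\binom{\ell}{\ell_v}\le\binom{w_v}{\ell_v}$ choices of $E_v$. When bounding a weight, we may therefore treat the sets on heavy edges as known. We refer to a labelled edge by its label.

#### CCD plans

The admissible plans are of two types.

- **Type I:** $(Y,Z)$.
- **Type II:** $(U,(Y,Z)A)$, where $A$ may be empty.

**Lemma 4.** *These types meet both Requirements for CCDs.*

*Proof.* Take peeling subsplits as defaults, and give cost $1$ to all other non-root choices. Every clade other than $X$ can be reached at cost zero, for instance as a child of the root. Every route of cost zero consists of a root subsplit followed by peeling subsplits. Hence a cheapest topology for $(\omega,\{Y,Z\})$ has type I if $\omega$ is the root context, and type II otherwise.

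A type I template has weight at most $2^\ell$. For type II, the number of fitting plans is at most
$$\binom{\ell}{\ell_U}\binom{\ell-\ell_U}{\ell_A}2^{\ell-\ell_U}.$$
Since $w_A\ge\ell-\ell_U$, the weight is at most $\binom{\ell}{\ell_U}2^{\ell-\ell_U}\le3^\ell$.

Now let $\ell\le n/300$. If $B_A\ne\emptyset$, the template fixes $Y\cup Z=P_A\setminus B_A$, so each taxon of $E$ has only two possible places. If $B_A=\emptyset$, then $|A|\le\ell$, so one of $U,Y,Z$ is heavy. If $U$ is heavy, its denominator cancels $\binom\ell{\ell_U}$ in the preceding bound. If $Y$ or $Z$ is heavy, so is $A$, and only two sets remain unknown. In each case the weight is at most $2^\ell$. ∎

#### SCD plans

An SCD parameter involves two consecutive subsplits. To obtain base $2$ in Requirement 2, we record one of them in a large clade elsewhere in the topology.

Call a clade *small* if it has at most $n/100$ taxa, and *huge* if its complement is small. To each subsplit that divides a small clade or has a huge child, assign a *tag*, which is a set of $\lfloor n/2\rfloor$ taxa. In the first case the tag must avoid the small clade. In the second it must lie in the huge child.

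We choose all tags distinct. This can be done greedily, since the number of these subsplits is at most
$$2\cdot2^{n/100}\sum_{j\le n/100}\binom nj\le2^{n/10},$$
while each has at least $\binom{\lceil0.99n\rceil}{\lfloor n/2\rfloor}\ge2^{n/2}$ possible tags.

The admissible plans are those of types I and II, together with the following.

- **Type III:** $(U,(V,(Y,Z)))$, where none of the four sets is huge.
- **Type IV:** $(U,(H,(V,(Y,Z))))$, where $V\cup Y\cup Z$ is small and $H$ is the tag of $\{V,Y\cup Z\}$.
- **Type V:** start from $(U,(Y,Z)A)$ or $(U,(V,(Y,Z)))$ with a huge tip set $C\ne U$. Replace $C$ by $(H,C\setminus H)$, where $H$ is the tag of the subsplit formed by $C$ and its sibling clade.

**Lemma 5.** *These types meet Requirement 1 for SCDs.*

*Proof.* Call a subsplit *plain* if it divides $X$ or is a peeling subsplit, and *special* otherwise. Consider a non-root context with clade $R$ and sibling $Q$. If $\{Q,R\}$ is special and $R$ is huge, the default is the *tagged* subsplit $\{H,R\setminus H\}$, where $H$ is the tag of $\{Q,R\}$. In all other contexts the default is the peeling subsplit. A tagged subsplit has no huge child, so a subtree made of defaults is either a caterpillar or a tagged pair of caterpillars.

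A non-default subsplit $s$ of $R$ has cost

- $1$ if $R$ is small and $Q$ is the tag of $s$;
- $1$ if $R$ is not small, $Q=X\setminus R$, and $s$ has no huge child;
- $2$ if $Q=X\setminus R$ and $s$ has a huge child;
- $3$ otherwise.

The root context gives cheapest topologies of type I. Consider instead a pair with subsplit $s=\{Y,Z\}$, clade $W=Y\cup Z$ and sibling $V$. Put $t=\{V,W\}$ and $R=V\cup W$. We find the least-cost routes from the root to $t$, including the cost of $t$.

*Case 1: $t$ is plain.* Then $t$ can be reached at cost zero. A plain subsplit is never followed by a tagged default, so every route of cost zero is a root subsplit followed by peeling subsplits. The topology has type V if $s$ is special with a huge child, and type II otherwise.

*Case 2: $t$ is special and $R$ is not small.* The direct route, with root subsplit $\{R,X\setminus R\}$, costs $1$ or $2$. On any other route, $t$ either costs $3$ or is a tagged default. In the latter situation $t$ has no huge child, so the direct route costs $1$. The subsplit preceding a tagged default is special and has a huge child, so it costs at least $2$. Thus the direct route is the only one of least cost.

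If $s$ is plain, the subtree on $W$ is its caterpillar, and the topology has type II or V with $A=\emptyset$. If $s$ is special, the topology has type III or V. Here we use that $U=X\setminus R$ is not huge.

*Case 3: $t$ is special and $R$ is small.* Then $|R|\ge3$, and $t$ is never a default. It costs $1$ if the sibling of $R$ is the tag $H$ of $t$, and $3$ otherwise. The subsplit $\{H,R\}$ is special, has no huge child, and divides a clade that is not small. By Case 2 its unique least-cost route is direct and costs $1$. The route through $H$ therefore costs $2$ in total and is the best one. The topology has type IV. ∎

**Lemma 6.** *These types meet Requirement 2 for SCDs.*

*Proof.* Lemma 4 covers types I and II. For the other types, merge $H$ with $U$ in type IV, and with $C\setminus H$ in type V. Four sets remain, and they determine the plan. So at most $4^\ell$ plans fit a template.

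Now let $\ell\le n/300$. In type III, the largest set omits more than $n/100$ taxa. The two largest sets are therefore heavy, and two sets remain unknown.

In type IV, $H$ is heavy. Since tags are distinct, $H$ determines $\{V,Y\cup Z\}$, and hence $U$. There are two choices for which part is $V$, and then at most $2^\ell$ choices for $Y$.

In type V, $H$ is again heavy, and it determines $C$ and its sibling clade. Only one pair of sets remains to be divided: $U,A$, or $U,V$, or $Y,Z$.

In each case the weight is at most $2^{\ell+1}$. ∎

### Restricting plans

The rest of the upper bound is the same for both families. Fix $0<\varepsilon<1$ and put
$$\rho=\frac{(1+\varepsilon)\ln2}{\lambda},\qquad L=\lceil e^\lambda/\sqrt\lambda\,\rceil.$$
Since $\ln n\cdot\ln\ln n\le e^\lambda\le n^{\log_b2}$, we have
$$\rho\to0,\qquad \ln n=o(L),\qquad \ln L\sim\lambda,\qquad L\lambda=o(n). \tag{2}$$

For $S\subseteq X$, a list of distinct taxa is *$S$-regular* if each initial segment of length $j\ge\sqrt L$ contains at least $\rho j$ members of $S$. A realized plan is $S$-regular if the peeling order of each $W_v$ is.

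The next lemma is the main counting step. The order in which the taxa of $S$ are peeled acts as a random hash of the plan, as in the random binning of Slepian and Wolf (1973). These hashes are dependent, because different clades can peel down to the same clade. Templates keep track of that dependence.

**Lemma 7.** *There are a peeling rule and a number $M=2^{O(L)}$ with the following property. For every $S\subseteq X$ and $\bar\tau\in\mathcal T(S)$, at most $M$ realized, admissible, $S$-regular plans have a topology that restricts to $\bar\tau$.*

*Proof.* Choose each $\pi(W)$ uniformly from $W$, independently. Fix $S$ and $\bar\tau$, and call a plan as in the statement a *solution*.

*Pools.* The *pool* of a list of plans consists of their sets $W_v$ and all nonempty sets obtained from these by repeated peeling. A list of at most $n^2$ plans has a pool $\mathcal P$ of size at most $8n^3$.

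Relative to $\mathcal P$, every solution has a template, defined as follows. As $A_v$ is peeled from $W_v$, let $E_v$ consist of the taxa removed from sets outside $\mathcal P$. These taxa come first, since $\mathcal P$ is closed under peeling. Put $B_v=A_v\setminus E_v$ and $\ell_v=|E_v|$. If $B_v\ne\emptyset$, put $P_v=W_v\setminus E_v$, which belongs to $\mathcal P$. We call $\ell=\sum_v\ell_v$ the *novelty* of the solution.

Given the rule on $\mathcal P$, each nonempty $B_v$ is determined by $P_v$ and $|B_v|$. So at most $n^\kappa$ templates can arise, for an absolute constant $\kappa$. In particular, at most $M=n^\kappa8^L$ solutions have novelty less than $L$.

*Solutions of large novelty.* Condition on the pool and on the rule there. The remaining values of the rule are still independent and uniform. We claim that the expected number of solutions of novelty at least $L$ is at most $1/2$.

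Fix a template with $\ell\ge L$ and a plan that fits it. Put $a_v=|E_v\cap S|$ and $a=\sum_v a_v$. For the plan to be a solution with this template, regularity requires
$$a\ge\rho(\ell-8\sqrt L)=(1-o(1))\rho\ell. \tag{3}$$
In addition, each $E_v$ must be peeled first from $W_v$, in some order that uses only sets outside $\mathcal P$.

The sets used are all distinct. Indeed, a set used on edge $v$ meets $A_v$ and lies in $W_v$, and any two distinct edges can be named $v,v'$ so that $A_v\cap W_{v'}=\emptyset$. Hence each such choice of orders has probability
$$\prod_v\Big[\ell_v!\binom{w_v}{\ell_v}\Big]^{-1}.$$

The restriction of the plan's topology to $E_v\cap S$ is a caterpillar listing these taxa in the order they were peeled. Thus $\bar\tau$ fixes their relative order, up to exchanging the last two. At most $2\,\ell_v!/a_v!$ orders of $E_v$ are therefore allowed. Since $\prod_v a_v!\ge a!/8^a$, the plan is a solution with this template with probability at most
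$$2^8\Big(\frac{8e}{a}\Big)^{a}\prod_v\binom{w_v}{\ell_v}^{-1}.$$

By (2), $\ln(1/\rho)=o(\ln\ell)$. Summing over fitting plans and using (3), the expected number of solutions with this template is at most
$$(\text{weight})\cdot\exp\big(-(1-o(1))\,\rho\,\ell\ln\ell\big).$$
If $L\le\ell\le n/300$, then $\rho\ln\ell\ge(1+\varepsilon-o(1))\ln2$, because $\ln L\sim\lambda$. If $\ell>n/300$, then $\rho\ln\ell\ge(1+\varepsilon-o(1))\ln b$, because $\lambda\le(\log_b2)\ln n$. In both ranges, Requirement 2 bounds the expectation by $2^{-\varepsilon L/2}$. The claim follows, since $n^\kappa2^{-\varepsilon L/2}\le1/2$ by (2).

*Chains.* A *chain* is a list of solutions, each of novelty at least $L$ relative to the pool of its predecessors. For a fixed list of plans, the pool is found by revealing the rule only on members of that pool. The revealed values also decide whether the list is a chain. Applying the claim to each list shows that, up to length $n^2$, the expected number of chains at least halves with each added term. So a chain of length $n^2$ exists with probability at most $2^{-n^2}$.

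There are at most $2^nn^n$ pairs $(S,\bar\tau)$. Hence some rule has no chain of length $n^2$ for any pair. For this rule and any pair, take a chain that cannot be extended. Every solution has novelty less than $L$ relative to its pool, so there are at most $M$ solutions. ∎

Finally, a short list of subsets makes every plan regular most of the time.

**Lemma 8.** *There are sets $S_1,\dots,S_{n^2}$, each of size at most $(1+2\varepsilon)\rho n$, such that every list of distinct taxa is $S_j$-regular for all but at most $n^2/16$ values of $j$.*

*Proof.* It suffices to consider orderings of all of $X$. Put each taxon in each $S_j$ independently with probability $(1+\varepsilon)\rho$. The size bound fails for some $j$ with probability at most $n^2\exp(-2\varepsilon^2\rho^2n)=o(1)$.

A fixed ordering fails to be $S_j$-regular with probability at most
$$\sum_{i\ge\sqrt L}\exp(-2\varepsilon^2\rho^2i)\le\frac1{32},$$
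since $1/\rho=O(\ln L)$. It therefore fails for more than $n^2/16$ values of $j$ with probability at most $\exp(-n^2/512)$. A union bound over the $n!$ orderings completes the proof. ∎

## Results

### The threshold

**Theorem 9.** *Let $b=3$ for CCDs and $b=4$ for SCDs. As $n\to\infty$, uniformly over $J\ge n^{\ln\ln n}$,*
$$k(n,J)=(1+o(1))\,\frac{n}{\min\{\log_b n,\ \log_2\ln J\}}.$$
*The upper bound is attained by a design whose restrictions determine every tree probability as a rational function.*

*Proof.* The right side is $(1+o(1))n\ln2/\lambda$, so Theorem 1 gives the lower bound.

For the upper bound, fix $\varepsilon$. Take the rule from Lemma 7 and the sets from Lemma 8. Put
$$m=\lceil3\log_2(2M)\rceil=O(L),\qquad g=\Big\lceil\frac{2(m+3)}{\varepsilon\rho}\Big\rceil.$$
By (2), $g\le n$. Partition $X$ into $g$ blocks of size at most $2n/g$. Let $\mathcal D$ consist of all unions of one $S_j$ with $m$ blocks. Define $\mathcal D'$ in the same way with $m+3$ blocks. Members of $\mathcal D'$ have size at most $(1+3\varepsilon)\rho n$, and
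$$\ln|\mathcal D'|\le2\ln n+(m+3)\ln\frac{eg}{m+3}=O(L\ln\lambda)=o(e^\lambda).$$
Thus $|\mathcal D'|\le J$.

We show that $\mathcal D$ isolates the cheapest topologies supplied by Requirement 1. Let $\mathcal G$ be a nonempty set of them, and choose a realized admissible plan for each. A plan has at most eight edges, so it is $S_j$-regular for at least half of the indices $j$. Hence, for some $j$, at least half of the chosen plans are $S_j$-regular. By Lemma 7, the members of $\mathcal G$ have at least $|\mathcal G|/(2M)$ different restrictions to $S_j$. One of these restrictions is shared by a nonempty class of at most $2M$ members of $\mathcal G$.

We finish with the usual halving argument. While the class has two members, choose three taxa on which they differ. Divide the class according to the restriction to those taxa, and keep a smallest nonempty part. After using at most $m$ taxa, one topology remains. These taxa lie in at most $m$ blocks, so a member of $\mathcal D$ distinguishes that topology from the rest of $\mathcal G$.

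By Lemma 3, $\mathcal D$ has full rank. By Lemma 2, $\mathcal D'$ identifies the family through rational functions. Therefore
$$k(n,J)\le(1+3\varepsilon)(1+\varepsilon)\,n\ln2/\lambda$$
for large $n$, and $\varepsilon$ was arbitrary. ∎

With no limit on the number of subsets, the threshold is $n/\log_3n$ for CCDs and $n/\log_4n$ for SCDs. These sizes are already reached at $\ln J=n^{\log_32}$ and $\ln J=\sqrt n$ respectively. For $\ln J\le\sqrt n$, the two families have the same threshold. At $J=n^{\ln\ln n}$ it is $n/\log_2\ln n$.

### Exceptional distributions

Theorem 9 concerns almost every parameter. A parity perturbation, similar to the construction of Humphries (2008), shows that it cannot hold for every positive parameter.

**Theorem 10.** *For $n\ge4$, the uniform distribution on $\mathcal T(X)$ is not determined among CCDs, or among SCDs, by its restrictions to all sets of at most $n-2$ taxa.*

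*Proof.* The uniform distribution is the CCD with
$$\theta(\{Y,Z\}\mid W)=\frac{|\mathcal T(Y)|\,|\mathcal T(Z)|}{|\mathcal T(W)|},$$
and restrictions of uniform distributions are uniform. Choose $W$ of even size $n$ or $n-1$. For small $\eta>0$, replace its parameters by
$$(1+\eta)\,\theta(\{Y,Z\}\mid W)+\eta(-1)^{|Y|}.$$
The signs sum to $-1$ over the subsplits of $W$, so this is a different probability vector.

Delete any $x\in W$ from the subtree on $W$. The signed terms for $\{Y\cup\{x\},Z\}$ and $\{Y,Z\cup\{x\}\}$ cancel. The remaining signed term, for $\{\{x\},W\setminus\{x\}\}$, contributes $-\eta$ times the uniform distribution. This cancels the increase by the factor $1+\eta$. By the Markov property, every restriction to a set not containing $W$ is unchanged. Every CCD is an SCD, so the example serves for both families. ∎

### Summarized references

For computation, Karcher et al. represent each reference distribution by an SBN. Define the *summary* of a distribution to be its conditional probabilities of subsplits given contexts, in the family under consideration. Summaries lose the information that makes sublinear subsets sufficient.

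**Theorem 11.** *Suppose only the summaries of the restrictions are observed. Then no design of proper subsets identifies CCDs. For large $n$, a design of $J$ distinct sets of size at most $k$ can identify SCDs only if*
$$k\ge n-\log_4J-1\ge n/2-1.$$

*Proof.* For disjoint nonempty $Y,Z$, let $r(Y,Z)$ be the probability that $\{Y,Z\}$ is the root subsplit of $\tau|_{Y\cup Z}$. If $Y\cup Z\subseteq X_i$, then $r(Y,Z)$ is the sum of the probabilities, under $q|_{X_i}$, of the subsplits $\{Y',Z'\}$ with $Y'\supseteq Y$ and $Z'\supseteq Z$. This system is unitriangular, so the CCD summaries are functions of the $r(Y,Z)$ with $Y\cup Z\ne X$.

These numbers sum to one for each fixed union. They are therefore described by $N-(2^{n-1}-2)$ coordinates, and the dimension argument applies.

An SCD summary on at most $k$ taxa is a function of at most $4^k$ probabilities of pairs $(\omega,s)$. The dimension argument requires $J4^k\ge N\ge4^{n-1}$. Finally, $J\le2^n$. ∎

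## Discussion

We have determined, to first order, how subset size trades against the number of subsets when identifying a generic CCD or SCD. The reason small subsets suffice is that the distribution within a clade depends on all of its members. Taxa that have been removed still affect the arrangement of those that remain, and the proof reads them from that arrangement. Under the uniform distribution they have no such effect, which is what Theorem 10 exploits.

Lemma 2 has a parallel in the study of secant varieties, where a rank condition with a little room to spare often implies generic uniqueness (Massarenti and Mella, 2024). Our argument instead uses the fact that reweighting an SBN by a rooted triple keeps it within its family; the derivation $\partial$ is the infinitesimal form of that reweighting.

The results concern exact restrictions of a network with full support. A posterior computed from a subset of the sequences need not equal the restriction of the full posterior. We also give no bound on the numerical stability or running time of reconstruction, and the estimates are asymptotic in $n$. Theorem 11 does show that the representation of the references matters even when they contain no error.

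One range of $J$ remains open. By monotonicity, polynomially many subsets must have size at least $(1-o(1))\,n/\log_2\ln n$. Our construction reaches that size with $n^{\ln\ln n}$ subsets, and we do not know whether polynomially many suffice.

## References

- Basire, S. and Hendriksen, M. (2026). Tree buckets and the reconstruction of pairs of phylogenetic trees. arXiv:2608.25446.
- Draisma, J. (2008). A tropical approach to secant dimensions. *Journal of Pure and Applied Algebra* 212.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.
- Höhna, S. and Drummond, A. J. (2012). Guided tree topology proposals for Bayesian phylogenetic inference. *Systematic Biology* 61.
- Hong, H., Ovchinnikov, A., Pogudin, G. and Yap, C. (2020). Global identifiability of differential models. *Communications on Pure and Applied Mathematics* 73. arXiv:1801.08112.
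- Humphries, P. J. (2008). *Combinatorial Aspects of Leaf-Labelled Trees*. PhD thesis, University of Canterbury.
- Karcher, M., Zhang, C. and Matsen, F. A. (2021). Variational Bayesian supertrees. arXiv:2104.11191.
- Larget, B. (2013). The estimation of tree posterior probabilities using conditional clade probability distributions. *Systematic Biology* 62.
- Massarenti, A. and Mella, M. (2024). Bronowski's conjecture and the identifiability of projective varieties. *Duke Mathematical Journal* 173.
- Slepian, D. and Wolf, J. K. (1973). Noiseless coding of correlated information sources. *IEEE Transactions on Information Theory* 19.
- Sullivant, S. (2012). The disentangling number for phylogenetic mixtures. *SIAM Journal on Discrete Mathematics* 26. arXiv:1107.2880.
- Zhang, C. and Matsen, F. A. (2018). Generalizing tree probability estimation via Bayesian networks. *Advances in Neural Information Processing Systems* 31.
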